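# Revisiting Sequential Halving: How Much Do Good Arms Help Without Subsampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Stephens, Szepesvári and Jun (2023) showed that Sequential Halving (SH) returns an $\epsilon$-good arm more reliably when there are many such arms, with no need to subsample. Their bound starts at a budget that does not shrink with the number $g$ of good arms, so it gives no speed-up at the confidence levels that govern simple regret. We determine how far it can be extended. Below that budget, the error exponent is governed by $g2^{-b}$, where $b$ counts the stages that are too short to resolve the relevant gaps. For Gaussian noise with arm-dependent variances, our upper and lower bounds match for every mean vector and every budget at which SH can run, up to logarithmic factors and a factor of two in $\epsilon$. They extend to sub-Gaussian noise under a weaker budget requirement than the original one. As a consequence, SH is polynomially better than was known on polynomial gap instances, yet polynomially worse than its subsampled version. Over all instances, its loss reaches $\tilde\Theta(\sqrt n)$ with $n$ arms. Finally, we give an instance on which no elimination schedule, even one tuned to the means, can weaken the original requirement.

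## 1 Introduction

A learner faces $n\ge2$ arms with means $1\ge\mu_1\ge\dots\ge\mu_n\ge0$. Pulling an arm returns its mean plus an independent draw from that arm's centered 1-sub-Gaussian noise distribution. After $T$ pulls, the learner names an arm $J_T$. Let $\Delta_i=\mu_1-\mu_i$. An arm is $\epsilon$-good if $\Delta_i\le\epsilon$, and $g(\epsilon)$ counts these arms.

Zhao et al. (2023) proved that SH (Karnin et al., 2013) satisfies, for every $\epsilon$,

$$
\mathbb P(\Delta_{J_T}>\epsilon)\le\exp\Big(-\tilde\Theta\Big(\frac{T}{H_2(\epsilon)}\Big)\Big)\quad\text{whenever } T\ge\tilde\Theta(U(\epsilon)), \tag{1}
$$

where

$$
U(\epsilon)=\max_{i>g(\epsilon)}\frac{i}{\Delta_i^2},\qquad H_2(\epsilon)=\frac{U(\epsilon)}{g(\epsilon/2)}.
$$

Earlier algorithms obtained such a division by the number of good arms through random subsampling. A central message of (1) is that SH obtains it directly.

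The requirement on $T$ limits this message. The sample complexity implied by (1) is $\tilde O(U+H_2\ln(1/\delta))$, and at constant $\delta$ the good arms bring no gain. Zhao et al. remove the requirement with Bracketing SH (BSH), which subsamples again. For SH itself, they justify it by an instance with a unique best arm and equal gaps. This leaves open what SH does below $U$ when good arms are plentiful.

We make two contributions. The first is a two-sided analysis of SH at all budgets (Section 3). Write $g=g(\epsilon)$. The stage that keeps about $2^j$ arms can distinguish good arms from its cutoff once the budget exceeds roughly

$$
h_j=2^j/\Delta_{g+2^j}^2 .
$$

Call the stage *blind* otherwise. We show that in the worst case over the noise, every blind stage destroys half of the good arms, and essentially no more. With $b$ blind stages, the error is therefore governed by $g2^{-b}$. In other words, **having $g$ good arms lets SH leave its $\log_2g$ most expensive stages unpaid.** This may save a factor of $g$, a fractional power of $g$, or nothing, as Table 1 shows.

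**Table 1.** Sample complexity at constant confidence, up to logarithmic factors. The instances are defined in Section 2. The two middle rows are both upper and lower bounds, in the worst case over the stated noise class.

| | EqualGap$(m)$, $m\le n/50$ | Polynomial$(\alpha)$, $\alpha>\frac12$ | SquareRoot$(g)$, $n\ge100g^2$ |
|---|---|---|---|
| SH, bound (1) | $n/\epsilon^2$ | $g/\epsilon^2$ | $g/\epsilon^2$ |
| SH, Gaussian (this paper) | $n+n/(m\epsilon^2)$ | $n+g^{1/(2\alpha)}/\epsilon^2$ | $g/\epsilon^2$ |
| SH, sub-Gaussian (this paper) | $n/\epsilon+n/(m\epsilon^2)$ | $g^{1/(2\alpha)}/\epsilon^2$ if $g\le1/\epsilon$ | $g/\epsilon^2$ |
| BSH | $n/(m\epsilon^2)$ | $1/\epsilon^2$ | $1/\epsilon^2$ |

The second contribution shows that a different schedule cannot remove the obstruction (Section 4). On one explicit instance, every choice of stage sizes and stage budgets needs $\tilde\Omega(U)$ samples. This exceeds $H_2$ by a factor $2^{\Omega(\sqrt{\log n})}$.

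Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 Preliminaries

**Sequential Halving.** Let $L=\lceil\log_2n\rceil$, $S_1=[n]$ and $n_\ell=|S_\ell|$. In stage $\ell=1,\dots,L$, each arm of $S_\ell$ is pulled $t_\ell=\lfloor T/(Ln_\ell)\rfloor$ times. Its *score* is the average of these rewards. The $\lceil n_\ell/2\rceil$ arms with the highest scores form $S_{\ell+1}$, with ties broken arbitrarily. As in the analysis of Zhao et al., samples are not carried between stages.

We assume $T\ge nL$, so that every arm is pulled. With $j=L-\ell$,

$$
2^j<n_\ell\le2^{j+1},\qquad \frac{T}{2L}\le n_\ell t_\ell\le\frac TL. \tag{2}
$$

**Sample complexity.** Fix the means. Let $\mathcal S$ be the class of all assignments of centered 1-sub-Gaussian noise to the arms. Let $\mathcal G\subset\mathcal S$ consist of the Gaussian assignments, with variances in $[0,1]$. For a class $\mathcal C$, define

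$$
\mathrm{err}_{\mathcal C}(\epsilon,T)=\sup_{\mathcal C}\mathbb P(\Delta_{J_T}>\epsilon).
$$

Bound (1) is a bound on $\mathrm{err}_{\mathcal S}$. Let $\tau_{\mathcal C}(\epsilon,\delta)$ be the least $T_0\ge nL$ such that $\mathrm{err}_{\mathcal C}(\epsilon,T)\le\delta$ for all $T\ge T_0$. We take $\delta\le1/2$ and write $u=\ln(1/\delta)$.

**The exponent.** Suppose $g=g(\epsilon)<n$, since otherwise no error is possible. For integers $j\ge0$, put $h_j=2^j/\Delta^2_{g+2^j}$ if $g+2^j\le n$, and $h_j=0$ otherwise. For real $T>0$, define

$$
\begin{aligned}
b(\epsilon,T)&=|\{j:h_j>T\}|,\\
W(\epsilon,T)&=g\,2^{-b(\epsilon,T)}\max\Big\{1,\frac{T}{\max_jh_j}\Big\},\\
E(\epsilon,T)&=\min\{W(\epsilon,T),\ T\Delta_{g+1}^2\}.
\end{aligned}
$$

Thus $W=g2^{-b}$ whenever $b\ge1$. Both $W$ and $E$ are nondecreasing in $\epsilon$ and in $T$.

**Instances.** The first two families are those of Zhao et al.

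- Polynomial$(\alpha)$ has $\Delta_i=(i/n)^\alpha$ for $i\ge2$, where $\alpha>1/2$.
- EqualGap$(m)$ has $\Delta_i=\epsilon/4$ for $2\le i\le m$ and $\Delta_i=5\epsilon/4$ for $i>m$.
- SquareRoot$(g)$ has $\Delta_i=0$ for $i\le g$ and $\Delta_i=\epsilon\sqrt{i/g}$ for $i>g$, where $\epsilon\le\sqrt{g/n}$. Here $U=g/\epsilon^2$ and $H_2=1/\epsilon^2$.

**Notations.** The letters $c$ and $C$ denote positive universal constants that may change between occurrences. A tilde hides logarithmic factors in $n$ and $1/\epsilon$. For Polynomial$(\alpha)$, implied constants may depend on $\alpha$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

## 3 Tight Analyses of Sequential Halving

We begin with the upper bound. For non-Gaussian noise, it involves

$$
B(\epsilon)=\max_{i>g(\epsilon)}\frac{i}{\Delta_i^2+\Delta_{g(\epsilon)+1}}\ \le\ \min\Big\{U(\epsilon),\frac n\epsilon\Big\}.
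$$

**Theorem 1.** *There are universal constants $c_1,C_1>0$ such that, with $T'=T/(C_1L^3)$, every mean vector, every $\epsilon>0$ with $g(\epsilon)<n$, and every $T\ge nL$ satisfy*

$$
\mathrm{err}_{\mathcal G}(\epsilon,T)\le4L\exp\big(-c_1E(\epsilon/2,T')\big).
$$

*The same bound holds for $\mathrm{err}_{\mathcal S}(\epsilon,T)$ provided*

$$
T'\ge2B(\epsilon)\sqrt{\ln(e/\epsilon)}. \tag{3}
$$

Appendix B.1 gives the proof. For $T'\ge16U(\epsilon)$, the theorem recovers (1) up to logarithmic factors (see Appendix B.6).

The analysis behind (1) takes a union bound over sets of misleading arms. That bound is useful only when individual scores are accurate, which fails in a blind stage. We use instead that each score falls on the correct side of a threshold with probability slightly above one half. Summed over all surviving arms, this bias controls the cutoff, and the number of good arms then dominates a binomial death process.

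**Lower bounds.** The same exponent bounds the error from below.

**Theorem 2.** *For every mean vector, every $\epsilon>0$ with $g(\epsilon)<n$, and every $T\ge nL$,*

$$
\text{(i)}\ \ \mathrm{err}_{\mathcal G}(\epsilon,T)\ge1-12\,W(\epsilon,LT),\qquad
\text{(ii)}\ \ \mathrm{err}_{\mathcal G}(\epsilon,T)\ge3^{-L}\exp\big(-24E(\epsilon,LT)\big).
$$

Both bounds also hold for $\mathcal S$, since it contains $\mathcal G$. See Appendix B.2 for the proof.

One might expect a blind stage to act like random subsampling. The construction shows why it need not. If the good arms are noisy and the bad arms are not, the stage loses half of the good arms while keeping exactly their closest competitors. Subsampling would thin both groups.

### 3.1 Implications for Simple Regret

The two theorems determine the simple regret of SH on every mean vector, up to logarithmic factors in the budget and an additive term of order $T^{-1/2}$. Let

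$$
\epsilon^*(T)=\inf\{\epsilon>0:\ 24\,g(\epsilon)\ge2^{b(\epsilon,T)}\},
$$

where $b=0$ if $g(\epsilon)=n$.

**Corollary 3.** *For every mean vector and $T\ge nL$, with $T''=T/(CL^3\ln T)$,*

$$
\tfrac12\,\epsilon^*(LT)\ \le\ \sup_{\mathcal G}\mathbb E[\Delta_{J_T}]\ \le\ 2\,\epsilon^*(T'')+\frac{3}{\sqrt{T''}}.
$$

### 3.2 Implications for Specific Instances

**Polynomial gaps.** On these instances $H_2(\epsilon)=O(1/\epsilon^2)$, independently of $n$. The true complexity of SH is a weighted geometric mean of $H_2u$ and $U$ when the former is smaller, apart from the cost of pulling every arm.

**Corollary 4.** *On Polynomial$(\alpha)$, let $n^{-\alpha}\le\epsilon\le1/2$ and $g=g(\epsilon)\asymp n\epsilon^{1/\alpha}$. Then*

$$
\tau_{\mathcal G}(\epsilon,\delta)=\tilde\Theta\Big(n+\frac{u+g^{1/(2\alpha)}u^{1-1/(2\alpha)}}{\epsilon^2}\Big).
$$

*The same holds for $\tau_{\mathcal S}$ if $g\le1/\epsilon$. Moreover, if $T\asymp n^\beta$ for a fixed $\beta\in(1,2\alpha)$, then*

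$$
\sup_{\mathcal G}\mathbb E[\Delta_{J_T}]=\tilde\Theta\Big(\big(n/T^{2\alpha}\big)^{\alpha/(4\alpha^2-1)}\Big).
$$

For example, take $\alpha=1$, $\epsilon=n^{-1/2}$ and constant $\delta$. Up to logarithmic factors, (1) asks for $n^{3/2}$ samples and BSH needs $n$. The complexity of SH is $n^{5/4}$ in both noise classes.

**Equal gaps.** Here the requirement in (1) can be relaxed much further.

**Corollary 5.** *On EqualGap$(m)$ with $m\le n/50$ and $\epsilon\le1/4$,*

$$
\tau_{\mathcal G}(\epsilon,\delta)=\tilde\Theta\Big(n+\frac{nu}{m\epsilon^2}\Big),\qquad
\tau_{\mathcal S}(\epsilon,\delta)=\tilde\Theta\Big(\frac n\epsilon+\frac{nu}{m\epsilon^2}\Big).
$$

Since $B\asymp n/\epsilon$ on this instance, condition (3) cannot be dropped from Theorem 1.

**The largest possible loss.** We can also say how far SH can fall behind $H_2$.

**Corollary 6.** *Every mean vector satisfies $\tau_{\mathcal G}(\epsilon,\delta)\le\tilde O(n+\sqrt n\,H_2(\epsilon)\,u)$. On SquareRoot$(g)$ with $n\ge100g^2$,*

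$$
\tau_{\mathcal G}(\epsilon,\delta)\ge\frac{U(\epsilon)}{2L}=\frac{g\,H_2(\epsilon)}{2L}.
$$

Taking $g=\lfloor\sqrt n/10\rfloor$ and $\epsilon=1/n$ shows that the factor $\sqrt n$ is tight. Corollaries 3–6 are proved in Appendices B.3–B.6.

## 4 Beyond the Halving Schedule

Since each blind stage costs half of the good arms, one might hope to do better with fewer, more aggressive stages.

An *elimination algorithm* is specified by sizes $n=n_1>\dots>n_{R+1}=1$ and pull counts $t_\ell\ge1$ with $\sum_\ell n_\ell t_\ell\le T$. In stage $\ell$ it scores each survivor on $t_\ell$ fresh pulls and keeps the best $n_{\ell+1}$. The schedule is fixed in advance, but it may depend on $\epsilon$ and on the entire mean vector. This class contains Median Elimination (Even-Dar et al., 2006) and both budget allocations for SH studied by Zhao et al.

**Theorem 7.** *Let $g$ exceed a universal constant, and let $n\ge g^{2\log_2g}$. On SquareRoot$(g)$, consider any elimination algorithm with*

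$$
T\le\frac{U(\epsilon)}{4(\log_2g+5)^2}.
$$

*There is a noise assignment in $\mathcal G$ under which $\mathbb P(\Delta_{J_T}>\epsilon)\ge3/4$.*

Appendix C.1 gives the proof. A schedule with many stages loses the good arms when they are noisy. A schedule with few stages must make a deep cut, and it loses the good arms when the bad arms are noisy.

Taking $g=\lfloor2^{\sqrt{(\log_2n)/2}}\rfloor$ gives a budget lower bound of $2^{\Omega(\sqrt{\log n})}H_2(\epsilon)$. Thus no elimination algorithm matches BSH up to logarithmic factors.

**Reusing samples.** Zhao et al. remark, in their discussion of implementation, that keeping samples between stages changes the guarantees by at most logarithmic factors. Below the budget $U$, the two versions differ polynomially, and reuse can be the worse choice.

**Proposition 8.** *Suppose SH scores each arm by the average of all its rewards so far. On EqualGap$(m)$ with $n\ge100$, $m\le n/50$ and $nL\le T\le nL/(3125\epsilon^2)$, some noise assignment in $\mathcal G$ makes its error probability at least $1-2e^{-cn}$.*

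The proof appears in Appendix C.2. Compared with Corollary 5, reuse costs a factor $\tilde\Omega(\min\{m,\epsilon^{-2}\})$ at constant confidence.

## 5 Conclusion

Below the budget required by (1), the benefit that SH draws from good arms is determined by its number of blind stages. The requirement can be weakened polynomially on both instance families of Zhao et al. On other instances, no elimination schedule can weaken it.

Two questions remain. First, we have not determined $\mathrm{err}_{\mathcal S}$ on general instances when (3) fails, where skewed noise creates an additional obstruction. Second, our lower bounds mix noisy and noiseless arms. They limit every guarantee stated in terms of the means and a sub-Gaussian constant, as (1) is, but they do not apply to Bernoulli rewards or to equal variances. It would be useful to know how the loss depends on the ratio between the largest and smallest variance.

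# Appendix

## A Related work

**Many good arms.** The closest work is Zhao et al. (2023). From it we take the idea of tracking the number of surviving good arms, and of splitting the analysis where they become a constant fraction of the survivors. Distributing the tolerance $\epsilon$ across stages goes back to Even-Dar et al. (2006).

Katz-Samuels and Jamieson (2020), de Heide et al. (2021) and Gong and Sellke (2023) exploit many good arms by drawing arms at random. Their lower bounds apply to all algorithms, so they cannot separate SH from BSH.

**Halving with small budgets.** Aziz et al. (2022) apply SH with about as many arms as the budget permits. Hwang and Park (2026) design an anytime algorithm for insufficient budgets. Saad et al. (2026) use BSH and give a quantile guarantee for it. Li et al. (2026) obtain a gain from multiple favorable arms for a posterior success criterion, again after an initial budget that these arms do not reduce. We know of no earlier two-sided, instance-wise analysis of SH below $U$.

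**Unequal noise.** Lalitha et al. (2023) modify SH to exploit unequal variances in best-arm identification. That selection by rank treats groups with different variances differently is well known; see Emelianov et al. (2020) for the one-stage effect. Lemma 10 is a uniform, non-asymptotic form of the classical fact that the median of an average of $t$ samples lies within $O(1/t)$ of its mean (Hall, 1980).

## B Tight Analyses of Sequential Halving

We may draw the score of every arm in every stage in advance, whether or not the arm survives to that stage. These scores are independent.

### B.1 Proof of Theorem 1

The proof uses Lemmas 9–11, stated after it. We take $C_1$ sufficiently large.

Write $g=g(\epsilon)$. Raising $\epsilon$ while keeping it below $\Delta_{g+1}$ changes neither the error event nor $B$. It preserves (3) and does not decrease $E(\epsilon/2,T')$. We may therefore assume $\Delta_{g+1}\le2\epsilon$.

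Put $m=g(\epsilon/2)$. In this proof, $h_j$, $b$ and $W$ are evaluated at $(\epsilon/2,T')$. Let $\lambda=\max\{1,T'/\max_jh_j\}$, so that $W=m2^{-b}\lambda$. Since $E(\epsilon/2,T')\le\min\{W,4T'\epsilon^2\}$, it suffices to show

$$
\mathbb P(\Delta_{J_T}>\epsilon)\le e^{-W/2}+3Le^{-cT'\epsilon^2}. \tag{4}
$$

We use the following definitions.

- Set $d=\epsilon/(16L)$ and $a_\ell=\epsilon/2+2(\ell-1)d$. Then $a_\ell\le5\epsilon/8$ for $\ell\le L+1$.
- An arm is *near* if its gap is at most $7\epsilon/8$.
- Let $\ell^*$ be the first $\ell\le L+1$ at which $S_\ell$ has at least $n_\ell/8$ near arms. If there is none, $\ell^*=\infty$.
- Stage $\ell=L-j$ is *blind* if $j\ge3$ and $h_{j-3}>T'$. At most $b$ stages are blind.
- Stage $\ell$ is *admissible* if the noise is in $\mathcal G$ or if $t_\ell d\ge80\sqrt{\ln(e/d)}$.

**Step 1. Blind stages and stages $\ell\ge\ell^*$ are admissible.** Only the class $\mathcal S$ needs an argument. If $n_\ell\le64B\epsilon$, then (2) and (3) give

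$$
t_\ell d\ge\frac{C_1LT'}{2048B}\ge\frac{C_1L}{1024}\sqrt{\ln(e/\epsilon)}\ge80\sqrt{\ln(16eL/\epsilon)}.
$$

It remains to check that these stages have $n_\ell\le64B\epsilon$.

Taking $i=g+1$ in the definition of $B$ gives $g\le4B\epsilon$. For $\ell\ge\ell^*$ we then have $n_\ell\le8g\le32B\epsilon$.

For a blind stage, let $i=m+2^{j-3}$. If $i\le g$, then $2^{j-3}\le4B\epsilon$. If $i>g$, then $h_{j-3}>T'\ge2B$ gives

$$
2^{j-3}\le B\Delta_i^2+2B\epsilon\le2^{j-4}+2B\epsilon,
$$

so again $2^{j-3}\le4B\epsilon$. In both cases, $n_\ell\le2^{j+1}\le64B\epsilon$.

**Step 2. The stages from $\ell^*$ on.** Suppose $\ell^*<\infty$. Apply Lemma 11 successively with $k=\lceil n_\ell/8\rceil$, noting that $\lceil k/2\rceil=\lceil n_{\ell+1}/8\rceil$. Each application fails with conditional probability at most

$$
2\exp(-n_\ell t_\ell d^2/4800)\le2e^{-cT'\epsilon^2}.
$$

If none fails, the output has gap at most $7\epsilon/8+2Ld=\epsilon$.

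**Step 3. The stages before $\ell^*$.** Let $p_\ell=1/2$ for blind stages, and $p_\ell=1-e^{-\lambda}/(2L)$ for the others. We construct counts $K_1=m,K_2,\dots,K_{L+1}$ and failure events $F_\ell$ with the following properties.

1. Given the past, $K_{\ell+1}\sim\mathrm{Bin}(K_\ell,p_\ell)$.
2. Given the past, $F_\ell$ has probability at most $e^{-cT'\epsilon^2}$.
3. If $\ell\le\ell^*$ and no earlier failure has occurred, then $S_\ell$ has at least $K_\ell$ arms with gap at most $a_\ell$.

Property 3 holds for $\ell=1$. If $\ell\ge\ell^*$, or $K_\ell=0$, or a failure has occurred, draw $K_{\ell+1}$ using independent coins and declare no new failure.

Otherwise, mark $K_\ell$ arms of $S_\ell$ with gap at most $a_\ell$. These arms are near and $\ell<\ell^*$, so $n_\ell>8$ and $j=L-\ell\ge3$. Below we choose a threshold $\theta$ that each marked arm's score reaches with probability at least $p_\ell$. Using extra independent coins, we select among the marked arms that reach $\theta$ so that each marked arm is selected with probability exactly $p_\ell$. Let $K_{\ell+1}$ be the number selected. This gives property 1.

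*Case 1: the stage is not blind.* Fewer than $n_\ell/8$ survivors are near. All other survivors have index above $m$, and at most $2^{j-3}<n_\ell/8$ of them have index at most $m+2^{j-3}$. Hence $m+2^{j-3}\le n$, and more than $3n_\ell/4$ survivors have gap at least

$$
D=\max\{\Delta_{m+2^{j-3}},\ 7\epsilon/8\}.
$$

Call these arms *far*. Marked arms have gap at most $5D/7$.

Set $\theta=\mu_1-6D/7$. A marked arm scores below $\theta$, or a far arm reaches $\theta$, with probability at most $q=\exp(-t_\ell D^2/98)$. By (2),

$$
t_\ell D^2\ge\frac{T}{32Lh_{j-3}}\ge\frac{C_1L^2\lambda}{32}.
$$

Therefore $q\le\min\{1-p_\ell,\,2^{-8}\}$.

Let $F_\ell$ be the event that at least $n_\ell/4$ far arms reach $\theta$. Its probability is at most

$$
2^{n_\ell}q^{n_\ell/4}\le q^{n_\ell/8}\le e^{-cT'\epsilon^2}.
$$

Outside $F_\ell$, fewer than $n_\ell/2$ arms reach $\theta$, so all of them survive. This preserves property 3.

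*Case 2: the stage is blind.* Set $\theta=\mu_1-a_\ell-d$ and $\gamma=\frac1{10}\min\{1,d\sqrt{t_\ell}\}$. By Step 1 and Lemma 10, each marked arm reaches $\theta$ with probability at least $1/2$. Each arm with gap above $a_{\ell+1}$ reaches it with probability at most $1/2-\gamma$.

More than $7n_\ell/8$ survivors are of the second kind. Let $Z$ count those that reach $\theta$. Then $K_{\ell+1}+Z$ is a sum of at most $n_\ell$ independent indicators, with mean at most $n_\ell/2-7\gamma n_\ell/8$.

Let $F_\ell=\{K_{\ell+1}+Z>n_\ell/2\}$. By Hoeffding's inequality, its probability is at most $e^{-\gamma^2n_\ell}$. Blindness and (2) give

$$
n_\ell>8h_{j-3}\Delta^2_{m+2^{j-3}}>2T'\epsilon^2,\qquad n_\ell t_\ell d^2\ge\frac{T\epsilon^2}{512L^3}\ge2T'\epsilon^2.
$$

Thus $\gamma^2n_\ell\ge T'\epsilon^2/50$. Outside $F_\ell$ we have $n_{\ell+1}-Z\ge K_{\ell+1}$, so Lemma 9 with $a=a_{\ell+1}$ preserves property 3.

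**Step 4. Combining the bounds.** Suppose $\ell^*=\infty$ and no $F_\ell$ occurs. Then $S_{L+1}$ has no near arm, so $K_{L+1}=0$. By property 1,

$$
\mathbb P(K_{L+1}=0)=\Big(1-\prod_\ell p_\ell\Big)^m.
$$

If $b\ge1$, then $\lambda=1$ and $\prod_\ell p_\ell\ge2^{-b}/2$, so this is at most $e^{-W/2}$. If $b=0$, then $1-\prod_\ell p_\ell\le e^{-\lambda}$, so it is at most $e^{-W}$. Adding the failure probabilities from Steps 2 and 3 proves (4). ∎

**Lemma 9.** *Fix $\theta$ and $a$. Among the arms of $S_\ell$ with score at least $\theta$, let $Y$ have gap at most $a$ and let $Z$ have gap above $a$. Then $S_{\ell+1}$ has at least $\min\{Y,n_{\ell+1}-Z\}$ arms with gap at most $a$.*

*Proof.* If all $Y$ arms survive, the claim holds. Otherwise, every arm of $S_{\ell+1}$ scored at least $\theta$, so at most $Z$ of them have gap above $a$. ∎

**Lemma 10.** *Let $\bar\xi$ be the average of $t$ independent copies of a centered 1-sub-Gaussian variable $\xi$, and let $d\in(0,1]$. If $\xi$ is Gaussian, or if $td\ge80\sqrt{\ln(e/d)}$, then*

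$$
\max\{\mathbb P(\bar\xi\ge d),\ \mathbb P(\bar\xi\le-d)\}\le\tfrac12-\tfrac1{10}\min\{1,d\sqrt t\}.
$$

*Proof.* It suffices to treat the upper tail. Let $s^2\le1$ be the variance of $\xi$. The claim is trivial for $s=0$, so put $x=d\sqrt t/s\ge d\sqrt t$. If $x\ge2$, Chebyshev's inequality gives the bound $1/4$.

Suppose $x<2$. Convexity gives $\bar\Phi(x)\le1/2-x/5$, which settles the Gaussian case. In general we have $s>d/2$. Put $M=4\sqrt{\ln(e/d)}$. The tail bound $\mathbb P(|\xi|>v)\le2e^{-v^2/2}$ implies $\mathbb E\xi^6\le96$. By Cauchy–Schwarz,

$$
\mathbb E|\xi|^3\le Ms^2+\sqrt{192}\,e^{-M^2/4}\le Ms^2+d^2\le2Ms^2.
$$

The Berry–Esseen theorem states that the distribution function of $\sqrt t\,\bar\xi/s$ is uniformly within $\mathbb E|\xi|^3/(s^3\sqrt t)$ of $\Phi$. Since $td\ge20M$,

$$
\mathbb P(\bar\xi\ge d)\le\frac12-\frac x5+\frac{2M}{td}\,x\le\frac12-\frac x{10}.\qquad∎
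$$

**Lemma 11.** *Suppose stage $\ell$ is admissible and $S_\ell$ contains $k$ arms with gap at most $a$, where $1\le k\le\lceil n_\ell/2\rceil$. With conditional probability at least $1-2\exp(-kt_\ell d^2/600)$, the set $S_{\ell+1}$ has at least $\lceil k/2\rceil$ arms with gap at most $a+2d$.*

*Proof.* Let $y=t_\ell d^2$ and $\theta=\mu_1-a-d$. Each of the $k$ arms scores below $\theta$ with probability at most

$$
q=\min\big\{\tfrac12-\tfrac1{10}\min\{1,\sqrt y\},\ e^{-y/2}\big\}.
$$

Each arm with gap above $a+2d$ reaches $\theta$ with probability at most $q$.

The first term gives $4q(1-q)\le e^{-y/150}$ for $y\le6$, and the second gives the same for $y\ge6$. By Chernoff's bound, among at most $N$ independent events of probability at most $q$, at least $N/2$ occur with probability at most

$$
(4q(1-q))^{N/2}\le e^{-Ny/300}.
$$

Apply this with $N=k$ and with $N=n_\ell-k\ge k/2$. In the notation of Lemma 9 for the gap $a+2d$, we get $Y>k/2$ and $Z<(n_\ell-k)/2$ with the stated probability. That lemma completes the proof. ∎

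### B.2 Proof of Theorem 2

Write $g=g(\epsilon)$, and evaluate $h_j$, $b$ and $W$ at $(\epsilon,LT)$. We use $\bar\Phi(x)\ge e^{-x^2}/3$ for $x\ge0$. This follows by inserting $(x+y)^2\le2x^2+2y^2$ into the Gaussian integral.

**Step 1. One noisy bad arm.** Give arm $g+1$ variance one and make all other arms noiseless. This arm is returned if it scores above $\mu_1$ in every stage. Hence

$$
\mathrm{err}_{\mathcal G}(\epsilon,T)\ge\prod_\ell\bar\Phi(\Delta_{g+1}\sqrt{t_\ell})\ge3^{-L}e^{-T\Delta_{g+1}^2}.
$$

This proves (ii) whenever $LT\Delta_{g+1}^2\le24W$. For (ii), it therefore remains to treat the case

$$
LT\Delta_{g+1}^2>24W. \tag{5}
$$

**Step 2. Noisy good arms.** From now on, the good arms have variance one and the bad arms are noiseless. The surviving bad arms are then always those with the largest means.

Consider a stage $\ell=L-j$ with $g+2^j\le n$. We claim:

> (∗) If at most $2^{j-1}$ good arms enter the stage, then every good arm scoring below $\mu_{g+2^j}$ is eliminated.

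Indeed, $2^{j-1}\le\lfloor n_\ell/2\rfloor$, so at least $n_{\ell+1}$ bad arms enter. The best $n_{\ell+1}$ of them score at least $\mu_{g+n_{\ell+1}}\ge\mu_{g+2^j}$. By (2), we also have

$$
t_\ell\Delta_{g+2^j}^2\le T/(Lh_j). \tag{6}
$$

**Step 3. The case $b=0$.** Here $W=gLT/h_j\ge g$, where $j$ maximizes $h_j$. Bound (i) is trivial. Under (5),

$$
24W<LT\Delta^2_{g+2^j}=2^jW/g,
$$

so $g\le2^{j-1}$. By (∗) and (6), no good arm survives stage $L-j$ with probability at least

$$
3^{-g}e^{-gT/(Lh_j)}\ge e^{-3W}.
$$

This proves (ii) when $b=0$.

**Step 4. The case $b\ge1$.** Now $W=g2^{-b}$. Let $j_1>\dots>j_b$ be the indices with $h_j>LT$.

Say that a good arm *stumbles* in stage $\ell$ if its score is more than $1/(L\sqrt{t_\ell})$ below its mean. By (6), an arm that stumbles in stage $L-j_r$ scores below $\mu_{g+2^{j_r}}$. Let $V_r$ count the good arms that stumble in none of the stages $L-j_1,\dots,L-j_r$, with $V_0=g$.

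Let $p=\Phi(1/L)\le\frac12(1+0.8/L)$. Then $V_r/(gp^r)$ is a nonnegative martingale with mean one, and $p^r\le3\cdot2^{-r}$ for $r\le L$. By the maximal inequality, for $\kappa>1$ the event

$$
A_r=\{V_s<3\kappa g2^{-s}\text{ for all }s\le r\}
$$

has probability at least $1-1/\kappa$.

Suppose $12\kappa W\le2^{j_b}$. Since $b-r\le j_r-j_b$, on $A_{b-1}$ we have

$$
V_{r-1}<6\kappa W2^{b-r}\le2^{j_r-1}\qquad(1\le r\le b).
$$

By (∗) and induction on $r$, every good arm that survives stage $L-j_r$ is counted by $V_r$. Thus SH errs on $A_{b-1}\cap\{V_b=0\}$.

For (i), we may assume $W<1/12$. Take $\kappa=1/(12W)$. On $A_b$ we have $V_b<1/4$, so the error probability is at least $1-12W$.

For (ii), condition (5) gives $24W<LT\Delta^2_{g+2^{j_b}}<2^{j_b}$, so we may take $\kappa=2$. On $A_{b-1}$ we have $V_{b-1}<12W$. Each of these arms independently stumbles in stage $L-j_b$ with probability at least $\bar\Phi(1)\ge e^{-2}$. The error probability is therefore at least $\frac12e^{-24W}$. ∎

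### B.3 Proof of Corollary 3

If $\epsilon<\epsilon^*(LT)$, then $W(\epsilon,LT)<1/24$. Theorem 2(i) gives a noise assignment with simple regret at least $\epsilon/2$. This proves the lower bound.

For the upper bound, we first show that

$$
E(\epsilon,2x)\ge2E(\epsilon,x)\qquad\text{whenever }x\ge h_0. \tag{7}
$$

This is clear if $b(\epsilon,x)=0$. Otherwise, the least $j$ with $h_j>x$ is positive and satisfies $h_j\le2h_{j-1}\le2x$. Doubling $x$ then reduces $b$ by at least one, which gives (7).

Now take $\epsilon/2>\max\{\epsilon^*(T''),1/\sqrt{T''}\}$. We may assume $g(\epsilon)<n$. At accuracy $\epsilon/2$ we have $h_0\le T''$ and $E(\epsilon/2,T'')\ge1/24$. Iterating (7) gives $E(\epsilon/2,T')\ge T'/(48T'')$. For large $C$, Theorem 1 bounds the error probability by $1/T$. Hence the simple regret is at most $\epsilon+1/T$. ∎

### B.4 Proof of Corollary 4

We first record how the theorems translate into sample complexities.

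- By Theorem 1, $E(\epsilon/2,T')\ge\ln(4L/\delta)/c_1$ suffices for error at most $\delta$. In the class $\mathcal S$, we also require (3).
- If $u\ge3L$, Theorem 2(ii) shows that $E(\epsilon,LT)\ge u/48$ is necessary.
- If $u<3L$, we use the necessary condition $W(\epsilon,LT)\ge1/24$ from Theorem 2(i). In this range, $u$ is itself a logarithmic factor.

On Polynomial$(\alpha)$ we have $g(\epsilon/2)\asymp g$, $\Delta_{g+1}\asymp\epsilon$ and $n-g\asymp n$. For $2^j\le n-g$,

$$
h_j=\frac{2^jn^{2\alpha}}{(g+2^j)^{2\alpha}}\asymp\frac1{\epsilon^2}\min\big\{2^j,\ g^{2\alpha}2^{-j(2\alpha-1)}\big\}.
$$

Let $T\ge n$ and $x=\epsilon^2T$. Suppose first that $x\le g$. Apart from $O(1)$ indices, $h_j>T$ holds exactly when

$$
\max\{1,x\}\le2^j\le g\,(g/x)^{1/(2\alpha-1)}.
$$

The right endpoint is $O(n)$ because $T\ge n$, so the restriction $2^j\le n-g$ affects only $O(1)$ indices. If instead $x\ge g$, then $b=O(1)$ and $\max_jh_j\asymp g/\epsilon^2$. Therefore

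$$
W(\epsilon,T)\asymp
\begin{cases}
\max\{1,x\}\,(x/g)^{1/(2\alpha-1)},&x\le g,\\
x,&x\ge g.
\end{cases} \tag{8}
$$

The same estimates hold at $\epsilon/2$.

For $v\ge1$, it follows that $E$ is of order $v$ when $x\asymp v+g^{1/(2\alpha)}v^{1-1/(2\alpha)}$. Also, $W<1/24$ when $x$ is at most a sufficiently small multiple of $g^{1/(2\alpha)}$. These two facts give the formula for $\tau_{\mathcal G}$.

For $\mathcal S$, we have $B\asymp n\epsilon^{1/(2\alpha)-1}\asymp g\epsilon^{-1-1/(2\alpha)}$. This is $O(g^{1/(2\alpha)}/\epsilon^2)$ when $g\le1/\epsilon$, so (3) does not change the order.

Finally, by (8), $\epsilon^*(T)$ is determined up to constants by $\epsilon^2T=(n\epsilon^{1/\alpha})^{1/(2\alpha)}$. The solution is $(n/T^{2\alpha})^{\alpha/(4\alpha^2-1)}$. For $T\asymp n^\beta$ with $1<\beta<2\alpha$, it tends to zero and is polynomially larger than both $n^{-\alpha}$ and $T^{-1/2}$. Corollary 3 now applies. ∎

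### B.5 Proof of Corollary 5

Let $\Delta=5\epsilon/4$. At both accuracies $\epsilon$ and $\epsilon/2$, there are $m$ good arms and $h_j=2^j/\Delta^2$ for $2^j\le n-m$. Counting powers of two gives

$$
\frac{mT\Delta^2}{2n}\le W\le\frac{m}{n-m}\max\{1,2T\Delta^2\}.
$$

Also $m/(n-m)<1/24$ and $B\le n/\Delta$. The rules at the start of Appendix B.4 now give every claim except the lower bound $\tau_{\mathcal S}=\Omega(n/\epsilon)$.

For that bound, make the good arms noiseless. Give each bad arm noise equal to $2\Delta$ with probability $1-2\Delta$, and to $2\Delta-1$ otherwise. This noise is centered and has range one, so it is 1-sub-Gaussian.

A bad arm outranks every good arm until it first produces the low value. A good arm can therefore be returned only if all $n-m$ bad arms have produced that value. The expected number of low values is at most $2\Delta T$. By Markov's inequality, the success probability is at most $2\Delta T/(n-m)$. ∎

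### B.6 Proof of Corollary 6

As in Appendix B.1, we may assume $\Delta_{g+1}\le2\epsilon$, since this adjustment does not increase $H_2$. Let $m=g(\epsilon/2)$. Then $U=mH_2\ge g/(4\epsilon^2)$ and $H_2\ge1/(4\epsilon^2)$.

At accuracy $\epsilon/2$,

$$
h_j\le16H_2\min\{2^j,m\}.
$$

The first bound follows from $h_j\le4\cdot2^j/\epsilon^2$. For the second, $h_j\le U$ if $m+2^j>g$, and $h_j\le4g/\epsilon^2\le16U$ otherwise.

Put $x=T'/(16H_2)$, so that $T'\Delta_{m+1}^2\ge x$. We obtain two estimates.

- If $x\ge m$, then $b=0$ and $W\ge x$. Hence $E(\epsilon/2,T')\ge T'/(16H_2)$, which is the exponent in (1).
- For every $x$, each index counted by $b$ satisfies $x<2^j\le n$. Together with $\max_jh_j\le16nH_2$, this gives $W\ge mx/(2n)$.

Let $x\ge\sqrt n$. Using the first estimate when $m\le\sqrt n$ and the second otherwise, we get $E(\epsilon/2,T')\ge x/(2\sqrt n)$. Theorem 1 yields the upper bound.

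On SquareRoot$(g)$, we have $h_j=U2^j/(g+2^j)\ge U/2$ whenever $g\le2^j\le n-g$. If $LT<U/2$, then $2^{b(\epsilon,LT)}>(n-g)/(2g)$. Hence $W(\epsilon,LT)<2/99$, and Theorem 2(i) gives error probability above $3/4$. ∎

## C Beyond the Halving Schedule

### C.1 Proof of Theorem 7

Let $k=\lceil\log_2g\rceil+4$. Then $16g\le2^k<32g$ and $T\le U/(4k^2)$. Since $\Delta_i^2\le i/U$ and $t_\ell\le T/n_\ell$,

$$
\Delta_i\sqrt{t_\ell}\le\frac1{2k}\sqrt{\frac i{n_\ell}}. \tag{9}
$$

Call a stage *large* if it eliminates at least $g$ arms, and *small* otherwise. We use $\Phi(1/(2k))\le\frac12(1+0.4/k)$.

**Case 1. There are at least $k$ large stages.** Give the good arms variance one and make the bad arms noiseless. At least $n_{\ell+1}$ bad arms enter a large stage, and they are the best bad arms. Since $g+n_{\ell+1}\le n_\ell$, a good arm scoring below $\mu_{n_\ell}$ is eliminated.

By (9) and a union bound, some good arm survives $k$ large stages with probability at most

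$$
g\,\Phi(1/(2k))^k\le g2^{-k}e^{0.4}<1/4.
$$

**Case 2. There are at least $10g$ stages with $n_\ell\ge g$.** Use the same noise. In such a stage, every surviving bad arm has index at most $2n_\ell$. By (9), a given surviving good arm scores below all of them with conditional probability at least $\bar\Phi(\sqrt2/(2k))\ge0.4$.

When this happens, the lowest score belongs to a good arm, so at least one good arm is eliminated. All $g$ good arms are therefore eliminated with probability at least

$$
\mathbb P(\mathrm{Bin}(10g,0.4)\ge g)\ge1-e^{-1.8g}\ge3/4.
$$

**Case 3. Neither holds.** Let $\rho=2^{k+4}<512g$. We first show that some stage $\ell$ satisfies

$$
n_\ell\ge g^4,\qquad n_{\ell+1}\le n_\ell/\rho. \tag{10}
$$

Suppose not, and consider the stages with $n_\ell\ge g^4$. Each large one keeps more than a fraction $1/\rho$ of the arms. Each small one keeps at least a fraction $1-g^{-3}$. The first size below $g^4$ would thus be at least

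$$
n\rho^{-k}(1-g^{-3})^{10g}\ge n\rho^{-k}/2.
$$

But $\log_2(2g^4\rho^k)=(1+o(1))\log_2^2g$, whereas $\log_2n\ge2\log_2^2g$. For large $g$ the displayed quantity is at least $g^4$, a contradiction.

Fix a stage $\ell$ satisfying (10), and note that it is large. Now make the good arms noiseless and give the bad arms variance one. Call an arm $i$ with $g<i\le n_\ell$ *lucky* if its score, drawn in advance, exceeds $\mu_1$ in every large stage up to and including $\ell$.

By (9), these arms are independently lucky with probability at least

$$
2^{-k}(1-0.4/k)^k\ge2^{-k-1}.
$$

The expected number of lucky arms is thus at least $4n_\ell/\rho$. By Chebyshev's inequality, at least $2n_\ell/\rho$ arms are lucky with probability at least $1-\rho/n_\ell\ge3/4$.

Suppose this happens and a good arm survives stage $\ell$. Then no lucky arm was eliminated in a large stage up to $\ell$, because it outranked that good arm. The small stages before $\ell$ eliminate fewer than $10g^2$ arms in total. Since $n_\ell/\rho>g^3/512>10g^2$ for large $g$,

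$$
n_{\ell+1}\ge2n_\ell/\rho-10g^2>n_\ell/\rho.
$$

This contradicts (10). Hence the algorithm errs with probability at least $3/4$. ∎

### C.2 Proof of Proposition 8

Make the good arms noiseless and give the bad arms variance one. Let $\Delta=5\epsilon/4$. We have $t_1\le1/(2000\Delta^2)$ and $t_2<2(t_1+1)\le4t_1$. Hence $\Delta\sqrt{t_1+t_2}\le0.05$.

For a bad arm, let $Z_1$ and $Z_2$ be its standardized cumulative noise after $t_1$ and $t_1+t_2$ pulls. The arm outranks every good arm in stage $r\in\{1,2\}$ if $Z_r>0.05$. The two variables are jointly standard normal, with correlation at least $1/\sqrt5$. Therefore $\mathbb P(Z_1>0.05)<0.49$, and the bivariate orthant formula gives

$$
\mathbb P(Z_1>0.05,\ Z_2>0.05)\ge\frac14+\frac{\arcsin(1/\sqrt5)}{2\pi}-0.04>0.28.
$$

There are at least $0.98n$ bad arms. By Hoeffding's inequality, with probability at least $1-2e^{-cn}$, fewer than $n/2$ of them have $Z_1>0.05$, and more than $0.26n$ have both $Z_1>0.05$ and $Z_2>0.05$.

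On this event, the arms with $Z_1>0.05$ have the highest scores in stage 1, so all of them survive it. In stage 2, more than $0.26n\ge\lceil n/4\rceil=n_3$ bad arms outrank every good arm. No good arm survives. ∎
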